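# Multiple testing when the side information leaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-assisted multiple testing usually assumes that, under the null, the covariate is independent of the test statistic, or that their joint law is known or symmetric. We consider independent tests with a scalar covariate which, under each null, may be an unknown random function of the test statistic from a given class. We propose a procedure that controls the false discovery proportion (FDP) and the false discovery rate in finite samples, and we determine what this protection costs. Protection against all linear or convex functions is asymptotically free when the true null dependence is a common linear one and the alternative satisfies tail and monotonicity conditions. For $L$-Lipschitz functions and any data density satisfying a continuity condition, a minimum cut identifies a single least favorable null. It gives the minimax power among FDP-controlling threshold procedures, at all levels but at most one. In a bivariate normal model, the least possible loss of any FDP-controlling procedure is asymptotic to $KL\log(1/L)$ as $L\to0$, with $K$ explicit, and the covariate is worthless beyond an explicit finite $L$. In a sparse normal model, the optimal power has a closed form and jumps to zero at a critical $L$.

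## 1. Introduction

In a large testing problem, each $p$-value often comes with a second number indicating how promising the hypothesis is. It may be the overall variance of a gene, its mean expression, or a statistic from a related study. Filtering [3], weighting [10, 12] and adaptive thresholding [4, 14] can turn such a covariate into many additional discoveries while controlling the false discovery rate (FDR) [2].

These methods require the null $p$-value to remain valid given the covariate. Yet the covariate is frequently computed from the same or overlapping samples, so part of the noise in the test statistic may leak into it. Methods for multivariate statistics instead assume independent components [5], a known joint null [15, 16], or a group invariance [13].

Du and Zhang [8] asked how much the dependence between a filter and a test statistic affects FDR and power. Their single-index modulated (SIM) procedure permits unknown dependence, provided that the joint null is symmetric about a known center. The covariate must therefore itself be a null statistic, and the guarantee is asymptotic. To our knowledge, the power attainable without such a symmetry has not been determined.

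We write the covariate of a true null as $W=h(Z)$, where $Z$ is its $z$-value and $h$ is a random function independent of $Z$. Every joint law has this form, and independence corresponds to constant $h$. We let $h$ range over a class $\mathcal H$, with a different unknown law for each hypothesis. For independent tests and scalar $W$, we obtain the following results.

1. A *barrier procedure* controls FDR in finite samples for the affine, convex and Lipschitz classes (Theorem 1).
2. For the Lipschitz class, one null distribution is least favorable for all regions $\{w>a(z)\}$ simultaneously. It is given by a minimum cut, for any data density that is $L^1$-continuous in $z$. The barrier procedure is asymptotically minimax among threshold procedures (Proposition 1 and Theorem 2).
3. For the affine and convex classes, it attains oracle power when the true nulls have a common linear dependence, under tail and monotonicity conditions on the alternative (Theorem 3).
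4. In a normal model, Lipschitz leakage costs $\{K+o(1)\}L\log(1/L)$ for small $L$, and removes all benefit of the covariate at a finite $L$ (Theorem 4). For rare signals with a log-concave covariate density, the minimum cut gives the optimal power over all procedures (Theorem 5).

The optimality statements concern procedures that control the false discovery proportion asymptotically. Together, the results show that the cost of dependence is governed by its shape. Unknown correlations of any size can be harmless, whereas a small nonlinear dependence has a cost that is superlinear in its size.

Several ingredients are borrowed. The observed distribution is used to constrain an unknown null component in [6, 11, 19], and our purity condition is that of [11]. The attainability of oracle power under an unknown univariate null is studied in [20]. Our duality is an instance of the max-flow min-cut principle [9], close in form to the variational theory of traffic flow [7]. The convexification in Theorem 5 resembles ironing in auction theory [17].

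Section 2 introduces the model and outlines the procedure. Section 3 studies the population problem, and Section 4 gives the finite-sample construction. Section 5 contains the power theorems, and Section 6 discusses their limitations. Proofs are in Appendices A and B.

## 2. Overview of the barrier procedure

### 2.1. Review of the conventional framework

We observe $X_i=(Z_i,W_i)$, $i=1,\dots,m$, where $Z_i=\Phi^{-1}(1-p_i)$. Write $\phi=\Phi'$ and $\bar\Phi=1-\Phi$. A procedure makes $R$ rejections, of which $V$ are false and $T=R-V$ are true. Let $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=E(\mathrm{FDP})$, and fix a level $\alpha\in(0,1)$.

In a two-groups model the $X_i$ and their null indicators are i.i.d. We denote the density of $X_i$ by $f$ and its null part by $f_0\le f$, so that $\int f_0=\pi_0$. The local false discovery rate is $f_0/f$. The oracle power, measured in true discoveries per hypothesis, is
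$$
\Pi_{\rm OR}(\alpha)=\sup\Big\{\int_S(f-f_0):\ \int_Sf_0<\alpha\int_Sf\Big\},\qquad \sup\emptyset=0 .
$$
For a measurable function $a$, call $S_a=\{(z,w):w>a(z)\}$ a *threshold region*. The SIM procedure uses half-planes $z\sin\theta+w\cos\theta>s$. Its nonparametric version estimates $V$ by counting points in the reflected half-plane; compare [1].

### 2.2. The leakage model

The model $\mathcal M(\mathcal H)$ requires the null pairs to be independent, with
$$
Z_i\sim N(0,1),\qquad W_i=h_i(Z_i),\qquad h_i\in\mathcal H\ \text{ random and independent of }Z_i. \tag{2.1}
$$
The laws of the $h_i$ and the nonnull pairs are unrestricted. Throughout, $\mathcal H$ is one of three classes:

- $\mathcal H_{\rm aff}$, the affine functions;
- $\mathcal H_{\rm cvx}$, the convex functions;
- $\mathcal H_L$, the $L$-Lipschitz functions, for a given $L>0$.

Each is invariant under horizontal and vertical translations.

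For example, let $Z_i$ be a standardized linear contrast of a normal data vector $Y_i$. Then $Y_i=Z_iv_i+Y_i^\perp$, with $Y_i^\perp$ independent of $Z_i$. Every covariate that is jointly normal with $Z_i$ is covered by $\mathcal H_{\rm aff}$, whatever its mean, variance and correlation. Every convex function of $Y_i$, such as the sample variance, range or maximum, is covered by $\mathcal H_{\rm cvx}$, whatever the covariance of $Y_i$. If that covariance is at most the identity, every $L$-Lipschitz function of $Y_i$ is covered by $\mathcal H_L$.

### 2.3. Outline of the procedure

By (2.1), each null point lies on an unobserved curve, at a standard normal horizontal position. If many curves pass through a rejection region, they must also deposit points elsewhere. This suggests the following steps.

(a) For each $(z,w)$, find vertical segments that intercept every curve of $\mathcal H$ passing above $(z,w)$.

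(b) Count the observations near these segments, and divide by the normal density at their positions.

(c) Minimize over the choice of segments, to bound the number of null curves above $(z,w)$.

(d) Integrate this bound along the boundary of $S_a$, to bound the false discoveries in $S_a$.

(e) Maximize the resulting lower bound on true discoveries, subject to the FDP constraint.

## 3. Optimal rejection regions under leakage

### 3.1. Barriers and their capacity

Assume the following condition.

**(C1)** The map $z\mapsto f(z,\cdot)$ is continuous into $L^1(\mathbb R)$.

Put $c(z,w)=f(z,w)/\phi(z)$ and $C(z,w)=\int_w^\infty c(z,v)\,dv$. A *barrier* for $(z,w)$ is a finite family of points $z_j$ and intervals $J_j$, possibly unbounded, such that
$$
h\in\mathcal H,\quad h(z)>w\quad\Longrightarrow\quad h(z_j)\in J_j\ \text{ for some }j .
$$
Its *capacity* is $\sum_j\int_{J_j}c(z_j,v)\,dv$. Define
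$$
G(z,w)=\inf\{\text{capacity of a barrier for }(z,w)\},\qquad G(z,\infty)=0. \tag{3.1}
$$
The half-line above $(z,w)$ is a barrier, so $G\le C$. Write $G[a]=\int G(z,a(z))\phi(z)\,dz$, and define $C[a]$ likewise. Then $C[a]$ is the probability of $S_a$. Finally, let
$$
\Pi(\alpha)=\sup\{C[a]-G[a]:\ G[a]<\alpha C[a]\}, \tag{3.2}
$$
where $a$ takes values in $(-\infty,\infty]$. We write $\Pi(\alpha+)$ for the right limit. By Lemma 3, $\Pi(\alpha+)=\Pi(\alpha)$ whenever $\Pi(\alpha)>0$, and hence at all levels but at most one.

### 3.2. The least favorable null

An *explanation* of $f$ is a two-groups model with marginal density $f$ whose null law satisfies (2.1). Different explanations of $f$ cannot be distinguished from the data.

**Proposition 1.** *Assume (C1) and let $\mathcal H=\mathcal H_L$. Then*
$$
f_0^*(z,w)=-\phi(z)\,\partial_wG(z,w)
$$
*is the null part of an explanation of $f$. For every explanation $f_0$ and every $a$,*
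$$
\int_{S_a}f_0\ \le\ \int_{S_a}f_0^*\ =\ G[a].
$$

Thus $G[a]/C[a]$ is the exact worst-case Bayesian FDR of $S_a$, and the same null attains it for all $a$.

### 3.3. Linear and convex leakage

Suppose now that
$$
f(z,w)=\pi_0\,\phi(z)\,g(w-\rho z)+f_1(z,w), \tag{3.3}
$$
where $g$ is any density, $\rho$ is any real number and $f_1\ge0$ is the nonnull part. Consider two conditions.

**(C2)** $\displaystyle\liminf_{z\to-\infty}\ \phi(z)^{-1}\int f_1(z,w)\,dw=0$.

**(C3)** $\displaystyle\liminf_{z\to\infty}\ \phi(z)^{-1}\int_{(\rho+\eta)z}^\infty f_1(z,w)\,dw=0$ for every $\eta>0$.

For example, let $\Sigma$ be nonsingular with $\Sigma_{11}=1$ and $\Sigma_{12}=\rho$. Conditions (C1)–(C3) hold if the alternative is any mixture of the laws $N((\mu,\lambda),\Sigma)$ over a bounded set of means with $\mu>0$.

**Proposition 2.** *Assume (3.3), (C1) and (C2). If $\mathcal H=\mathcal H_{\rm aff}$, or if $\mathcal H=\mathcal H_{\rm cvx}$ and (C3) holds, then*
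$$
G(z,w)=\pi_0\int_{w-\rho z}^\infty g(v)\,dv .
$$
*That is, $G[a]$ is the true null mass of $S_a$.*

## 4. Estimation and control of FDR

Let $\varepsilon=1/\log m$ and $\tau=25\log^2m$. Write $I_z=[z,z+\varepsilon)$, and let $\phi_z^+$ and $\phi_z^-$ be the supremum and infimum of $\phi$ on $I_z$. Let $N(A)=\#\{i:X_i\in A\}$. The empirical version of $mG$ is
$$
\widehat G(z,w)=\inf\ \sum_j\frac{(1+\varepsilon)N(I_{z_j}\times J_j)+\tau}{\varepsilon\,\phi^-_{z_j}}, \tag{4.1}
$$
where the infimum is over barriers for $(z,w)$.

Let $\mathcal Z$ consist of the multiples $z$ of $\varepsilon$ for which $I_z$ meets $[-2\sqrt{\log m},2\sqrt{\log m}]$. Let $\mathcal A_m$ be the set of functions with values in $(-\infty,\infty]$ that are constant on each $I_z$, $z\in\mathcal Z$, and equal $+\infty$ elsewhere. For $a\in\mathcal A_m$, put
$$
\widehat V(a)=\sum_{z\in\mathcal Z:\ a(z)<\infty}\big\{(1+\varepsilon)\,\varepsilon\,\phi_z^+\,\widehat G(z,a(z))+\tau\big\}. \tag{4.2}
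$$

**Barrier procedure.** Among the $a\in\mathcal A_m$ with $\widehat V(a)\le(\alpha-1/m)N(S_a)$, choose $\hat a$ for which $N(S_a)-\widehat V(a)$ is within $1$ of its supremum. Reject the hypotheses with $X_i\in S_{\hat a}$, and those with $Z_i$ to the right of all the intervals $I_z$, $z\in\mathcal Z$.

The choice $a\equiv\infty$ is always feasible. The only inputs besides the data are $\alpha$ and $\mathcal H$.

**Theorem 1.** *Let $m\ge3$ and $m>1/\alpha$. Under every law in $\mathcal M(\mathcal H)$, with probability at least $1-1/m$,*
$$
V\le\widehat V(\hat a)\qquad\text{and}\qquad\mathrm{FDP}\le\alpha-1/m .
$$
*In particular, $\mathrm{FDR}\le\alpha$.*

## 5. Asymptotic justification

Call a procedure *asymptotically valid* if $\mathrm{FDP}\le\alpha+o_P(1)$ along every sequence of laws in $\mathcal M(\mathcal H)$, including two-groups models. The barrier procedure has this property. The requirement excludes lotteries, such as rejecting everything with probability $\alpha$, which control of the expectation alone permits; see [18].

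Let the data be i.i.d. with density $f_m$, and let $k=k_m\to\infty$ be a normalization.

- A procedure *attains* $\beta$ if $T\ge k\beta-o_P(k)$ under every sequence of explanations of $f_m$.
- The number $\beta$ is a *ceiling* for a family of procedures if, for each $\eta>0$, there is a sequence of explanations under which every asymptotically valid member of the family has $T\le k(\beta+\eta)+o_P(k)$.

A ceiling that is attained by a valid member of the family is its minimax power. A ceiling also binds when the covariate is in fact independent of the null statistics. Indeed, the law of $R$ is the same in all explanations, so $R\le k\beta/(1-\alpha)+o_P(k)$ in each of them.

### 5.1. A fixed data distribution

Here $f_m=f$ and $k=m$. A *threshold procedure* rejects the points of $S_{\hat a}$, where the data-dependent function $\hat a$ takes values in $[-\infty,\infty]$ and is either monotone or a step function with at most $K_m=o(m)$ steps. Examples are the SIM procedure, two-stage filtering, weighted BH with weights increasing in $W$, and the barrier procedure.

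**Theorem 2.** *Let $\mathcal H=\mathcal H_L$, and let $f$ be any density satisfying (C1). The barrier procedure attains $\Pi(\alpha)$, and $\Pi(\alpha+)$ is a ceiling for threshold procedures.*

**Theorem 3.** *Under the assumptions of Proposition 2, suppose that the local false discovery rate of (3.3) is nonincreasing in $w$. Then the barrier procedure attains the oracle power $\Pi_{\rm OR}(\alpha)$ of (3.3), and $\Pi_{\rm OR}(\alpha+)$ is a ceiling for all procedures.*

In particular, Theorem 3 applies to the equal-covariance normal model of [8] with unit variances, correlation $\rho$, and a shift $(\mu,\lambda)$ satisfying $\mu>0$ and $\lambda\ge\rho\mu$. There the barrier procedure matches the best single index. It remains valid when the null covariates have arbitrary unknown means and correlations.

For Lipschitz leakage the conclusion is different. Let
$$
f(z,w)=\pi_0\phi(z)\phi(w)+\pi_1\phi(z-\mu)\phi(w-\lambda),\qquad \mu,\lambda>0,\quad\alpha<\pi_0=1-\pi_1<1. \tag{5.1}
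$$
The oracle region is $\{z\sin\theta+w\cos\theta>s_*\}$, where $\tan\theta=\mu/\lambda$. Let $t_*\in(\alpha,1)$ be the local false discovery rate on its boundary.

**Theorem 4.** *Assume (5.1), let $\mathcal H=\mathcal H_L$, and put*
$$
K=\frac{(1-\alpha)\,\pi_0\,\phi(s_*)\cos\theta}{\mu\,(t_*-\alpha)},\qquad
L_*=\mu\,\frac{2\Phi(\lambda/2)-1}{4\phi(\lambda/2)} .
$$

*(a) There are two numbers, each of the form*
$$
\Pi_{\rm OR}(\alpha)-\{K+o(1)\}\,L\log(1/L)\qquad(L\to0),
$$
*such that the barrier procedure attains the first and the second is a ceiling for all procedures.*

*(b) If $L\ge L_*$, the power of the oracle that sees only $Z_1,\dots,Z_m$ is a ceiling for all procedures.*

For the shift $\mu=\lambda=2$ used in [8], $L_*\approx1.41$. On the same data, protection against all straight lines is asymptotically free, while protection against all curves with slopes bounded by $1.42$ in absolute value eliminates the gain from the covariate.

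### 5.2. Rare signals

Now let
$$
f_m(z,w)=\phi(z)\{(1-\pi_m)g_m(w)+\pi_m\,e(z)\,q(w)\},\qquad k=m\pi_m, \tag{5.2}
$$
where $g_m$, $q$ and $e\phi$ are densities. Put $r_m=(1-\pi_m)g_m/\pi_m$ and $Q(w)=\int_w^\infty q$.

**(C4)** The likelihood ratio $e$ is continuous and nondecreasing, $q$ is positive and log-concave, and $k/\log^3m\to\infty$. For some $b\in\mathbb R$, $r_m\to\infty$ locally uniformly on $(-\infty,b)$, and $\int_{b+\eta}^\infty r_m\to0$ for every $\eta>0$.

The nulls overwhelm the signals below $b$ and are negligible above it, so the oracle finds a fraction $Q(b)$ of the signals. In this regime, define $G$ and $\Pi$ by (3.1) and (3.2) with $c(z,w)=e(z)q(w)$, using only barriers with $\inf J_j>b$ and functions $a>b$.

**Theorem 5.** *Assume (5.2) and (C4).*

*(a) For $\mathcal H=\mathcal H_L$, the barrier procedure attains $\Pi(\alpha)$, and $\Pi(\alpha+)$ is a ceiling for all procedures.*

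*(b) Suppose also that $e(z)\phi(z)=\phi(z-\mu)$ with $\mu>0$, and that $q=\phi$. Put*
$$
\ell=\frac L\mu,\qquad \varrho(w)=\frac{\ell\,\phi(b)\exp\{-(w-b)/\ell\}}{\bar\Phi(w)},\qquad \alpha_0=\min_{w\ge b}\varrho(w).
$$
*For $\mathcal H=\mathcal H_L$ and $\alpha\ne\alpha_0$, the minimax power is*
$$
\Pi(\alpha)=\begin{cases}\bar\Phi(w_\alpha)\{1-\varrho(w_\alpha)\},&\alpha>\alpha_0,\\ 0,&\alpha<\alpha_0,\end{cases}
\qquad w_\alpha=\min\{w\ge b:\varrho(w)\le\alpha\}.
$$

*(c) In the model of (b), for $\mathcal H=\mathcal H_{\rm cvx}$ or $\mathcal H_{\rm aff}$, the barrier procedure attains the oracle power $\bar\Phi(b)$, for every $\mu>0$.*

**Remark 1.** After translating $W$, parts (b) and (c) cover (5.1) with $\pi_1=\pi_m\to0$, $m\pi_m/\log^3m\to\infty$ and $\lambda=\sqrt{2\log(1/\pi_m)}-b$.

**Remark 2.** The number $\alpha_0$ increases continuously with $\ell$, so it equals $\alpha$ at a unique $\ell_c$. As $\ell\uparrow\ell_c$, the threshold $w_\alpha$ stays bounded and the power tends to a positive limit. Beyond $\ell_c$ the power is zero. For $b=0$ and $\alpha=0.1$, $\ell_c\approx0.46$. The oracle then finds half of the signals, but for $L>\ell_c\mu$ no asymptotically valid procedure finds a positive fraction.

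## 6. Discussion

The independence assumption on a filter can be replaced by an assumption on its functional form. For normal data and linear test statistics, convexity can be checked from the formula defining the filter, without knowing any covariance. A Lipschitz bound also gives validity, at the price computed above.

The constants in Section 4 were chosen for the proofs. We claim no convergence rate and no efficient implementation. Barriers far in the left tail contain few observations, so the approach to oracle power may be slow. For a general $f$, the ceiling in Theorem 2 is proved only for threshold procedures. Theorem 3 requires a common slope in the true null law, although validity does not.

Finally, Proposition 1 uses the ordering of a scalar covariate, and Theorem 1 uses independence across true nulls. Dependence across tests is a separate difficulty, even for mirror methods [22].

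## Appendix A: Proofs of the main results

### A.1. Finite-sample control

**Lemma 1.** *Let $m\ge3$, and let $N'$ be the counting measure of at most $m$ independent points in the plane, with mean measure $\nu$. With probability at least $1-1/(2m)$, every product $A$ of two intervals satisfies*
$$
N'(A)\le(1+\varepsilon)\nu(A)+\tau,\qquad \nu(A)\le(1+\varepsilon)N'(A)+\tau .
$$

*Proof.* Cut each axis at no more than $m$ points, so that every open gap has marginal $\nu$-mass at most $1$. Unions of consecutive gaps and cut points give at most $16m^4$ basic rectangles. Every $A$ lies between two basic rectangles, the inner one possibly empty, whose masses differ by at most $4$.

For fixed $A$, we have $E\exp\{sN'(A)\}\le\exp[\nu(A)\{\exp(s)-1\}]$. Take $s=\varepsilon/2$ and $s=-\varepsilon$. Each of the two inequalities, with $\tau_0$ in place of $\tau$, then fails with probability at most $\exp(-\varepsilon\tau_0/2)$. Choose $\tau_0=2\varepsilon^{-1}\log(64m^5)$ and take a union bound over the basic rectangles. The result follows because $\tau_0+8\le\tau$. ∎

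*Proof of Theorem 1.* Condition on the set of true nulls. Let $N_0$ count the null points and let $\nu$ be its mean measure. Let $\Lambda$ be the sum of the laws of the null functions $h_i$. By (2.1),
$$
\nu(I_z\times J)=\int_0^\varepsilon\phi(z+s)\,\Lambda\{h:h(z+s)\in J\}\,ds .
$$
A barrier for $(z,w)$, translated by $s$, is a barrier for $(z+s,w)$. Hence
$$
\nu\big(I_z\times(w,\infty)\big)\le\phi_z^+\sum_j\nu(I_{z_j}\times J_j)/\phi^-_{z_j}.
$$
Apply Lemma 1 to $N_0$. Since $N_0\le N$, the left side is at most $\varepsilon\phi_z^+\widehat G(z,w)$. Therefore $N_0(S_a)\le\widehat V(a)$ for all $a\in\mathcal A_m$ simultaneously.

The probability that some null has $Z_i\ge2\sqrt{\log m}$ is at most $m\bar\Phi(2\sqrt{\log m})\le1/(2m)$. Outside the two exceptional events, $V\le\widehat V(\hat a)\le(\alpha-1/m)R$. ∎

### A.2. The population problem

For $\mathcal H=\mathcal H_L$, the function $G$ satisfies
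$$
0\le G(z,w)-G(z,w')\le\int_w^{w'}c(z,v)\,dv\qquad(w<w'\le\infty), \tag{A.1}
$$
$$
G(z',w+L|z'-z|)\le G(z,w). \tag{A.2}
$$
Indeed, a barrier for $(z,w)$ is also a barrier for $(z,w')$ and for $(z',w+L|z'-z|)$. A barrier for $(z,w')$ becomes one for $(z,w)$ on adding the segment $\{z\}\times(w,w']$.

*Proof of Proposition 1.* By (A.2), the limit $\gamma=G(z,-\infty)$ does not depend on $z$. For $0<u<\gamma$, define
$$
h_u(z)=\sup\{w:G(z,w)>u\}. \tag{A.3}
$$
By (A.1), this is finite, and $h_u(z)>w$ if and only if $G(z,w)>u$. By (A.2), $h_u(z')>w+L|z'-z|$ implies $h_u(z)>w$. Thus $h_u\in\mathcal H_L$.

Under Lebesgue measure on $(0,\gamma)$, the variable $h_u(z)$ has tail function $G(z,\cdot)$, and hence density $-\partial_wG\le c$. Therefore $f_0^*\le f$, and $f_0^*$ is $\gamma$ times the density of a law of the form (2.1). Taking $f-f_0^*$ as the nonnull part gives an explanation.

For another explanation, let $\Lambda$ be the law of $h$ multiplied by the null probability. For each interval $J$, we have $\Lambda\{h(z)\in J\}\le\int_Jc(z,v)\,dv$ for almost every $z$. Fix a barrier for $(z,w)$. For almost every $s$, $\Lambda\{h(z+s)>w\}$ is at most the capacity of its translate by $s$. Let $s\to0$, using (C1), the continuity of $h$ and Fatou's lemma. Taking the infimum over barriers gives $\Lambda\{h(z)>w\}\le G(z,w)$. Now integrate along $w=a(z)$. ∎

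*Proof of Proposition 2.* The curves $h(z)=U+\rho z$, with $U\sim g$ and total mass $\pi_0$, have density at most $c(z,\cdot)$ at every $z$. Every barrier therefore has capacity at least the claimed value.

For the reverse inequality, let $s,t,\eta>0$. A convex function with $h(z)>w$ satisfies
$$
h(z-s)>w-(\rho+\eta)s\qquad\text{or}\qquad h(z+t)>w+(\rho+\eta)t. \tag{A.4}
$$
These two half-lines form a barrier. The first has capacity at most
$$
\pi_0\int_{w-\rho z-\eta s}^\infty g+\phi(z-s)^{-1}\int f_1(z-s,v)\,dv .
$$
Choose $s$ by (C2) to make the last term small, and then choose $\eta$ to make $\eta s$ small. The null part of the capacity of the second half-line is $\pi_0\int_{w-\rho z+\eta t}^\infty g$, which tends to zero as $t\to\infty$. Its nonnull part tends to zero along a sequence, by (C3) with $\eta/2$.

In the affine case, the first half-line intercepts all lines above $(z,w)$ of slope at most $\rho+\eta$. Any steeper line satisfies $h(z)>M$ or $h(z-t)<M-(\rho+\eta)t$. Choose $M$ so that $C(z,M)$ is small, and then let $t\to\infty$ along the sequence in (C2). Both additional capacities become arbitrarily small. ∎

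### A.3. Three lemmas on power

**Lemma 2.** *For each of the three classes, under (C1) in Section 5.1 or (C4) in Section 5.2, the barrier procedure attains $\Pi(\alpha)$.*

*Proof.* Put $b=-\infty$ in the fixed case. Take $a$ with $G[a]<\alpha C[a]$. The capacity of a barrier is continuous under translations, so $G$ is upper semicontinuous. Moreover, $G\le C\le C(z,-\infty)$, and the last function is $\phi$-integrable. By almost everywhere approximation and Fatou's lemma, it suffices to treat a step function $a$ with finitely many steps and values in $(b,\infty]$, which is finite only on a bounded set.

Let $a_m\in\mathcal A_m$ equal $a(z)$ on $I_z$ for $z\in\mathcal Z$. Work on the event of Lemma 1 for all $m$ observations. Since $S_{a_m}$ is a union of boundedly many rectangles, $N(S_{a_m})/k\to C[a]$.

If $z_m\to z$, translate any barrier for $(z,w)$ by $z_m-z$ and insert it in (4.1). Since $\tau/(k\varepsilon)\to0$, and since in the rare case $r_m$ contributes $o(1)$ on its intervals,
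$$
\limsup_m\widehat G(z_m,w)/k\le G(z,w).
$$
For each of the finitely many relevant $w$, the half-line barrier bounds $\widehat G(z,w)/k$ uniformly over bounded $z$. Fatou's lemma gives $\limsup\widehat V(a_m)/k\le G[a]$.

Thus $a_m$ is eventually feasible, and
$$
N(S_{\hat a})-\widehat V(\hat a)\ge k(C[a]-G[a])-o(k).
$$
By Theorem 1, $T$ is at least the left side with probability tending to one, in every explanation. ∎

**Lemma 3.** *If $\Pi(\alpha)>0$, then $\Pi(\alpha+)=\Pi(\alpha)$. In all cases,*
$$
\inf_{\kappa>0}\ \sup_a\ \{(1+\kappa\alpha)C[a]-(1+\kappa)G[a]\}\le\Pi(\alpha+). \tag{A.5}
$$
*The same statements hold for $\Pi_{\rm OR}$, with $(\int_Sf,\int_Sf_0)$ in place of $(C[a],G[a])$.*

*Proof.* Two functions can be spliced by using one on a measurable set of $z$ and the other on its complement. By Lyapunov's convexity theorem, the bounded set $\mathcal K=\{(C[a],G[a])\}$ is therefore convex. It contains the origin.

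If $\Pi(\alpha)>0$, some point of $\mathcal K$ is strictly feasible at level $\alpha$. Mix it, with a small fixed weight, with any point feasible at level $\alpha'$. The mixture is feasible at level $\alpha$ once $\alpha'-\alpha$ is small. This proves right continuity.

By the minimax theorem, the left side of (A.5) is the maximum of $x-y$ over the points of $\overline{\mathcal K}$ with $y\le\alpha x$. Any such point with $x>0$ is a limit of points feasible at any given level $\alpha'>\alpha$. This proves (A.5). The argument for regions $S$ is identical. ∎

**Lemma 4.** *Consider a sequence of explanations with null parts $f_{0,m}$ and $m\int(f_m-f_{0,m})=O(k)$. For every $\kappa>0$, every asymptotically valid procedure satisfies*
$$
T\le m\int\big[(1+\kappa\alpha)f_m-(1+\kappa)f_{0,m}\big]_++o_P(k).
$$

*Proof.* We have $T=O_P(k)$. Validity then gives $R=O_P(k)$ and $V\le\alpha R+o_P(k)$. Hence
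$$
T\le(1+\kappa\alpha)R-(1+\kappa)V+o_P(k).
$$
Put $l_i=(f_{0,m}/f_m)(X_i)$. Given the data and any auxiliary randomization, $V$ is a sum of independent Bernoulli$(l_i)$ variables over the rejected $i$. Its conditional variance is at most $\sum_i(1-l_i)=O_P(k)$. Therefore
$$
T\le\sum_{i=1}^m[1+\kappa\alpha-(1+\kappa)l_i]_++o_P(k).
$$
The summands are independent and at most $(1+\kappa)(1-l_i)$, so their sum has variance $O(k)$. Its mean is the stated integral. ∎

### A.4. Proofs of Theorems 2, 3 and 5(a)

*Proof of Theorem 2.* Attainment is Lemma 2. For the ceiling, use the explanation $f_0^*$ of Proposition 1. We claim that
$$
N(S_a)/m-C[a]\to0,\qquad N_0(S_a)/m-G[a]\to0
$$
in probability, uniformly over the functions allowed for a threshold procedure.

Step functions with $K_m$ steps cut out at most
$$
\binom{2m+K_m}{K_m}(1+2m/K_m)^{K_m}=\exp\{o(m)\}
$$
subsets of $2m$ points. For them the claim follows from the Vapnik–Chervonenkis inequality [21]. For monotone functions, divide a large square into $n^2$ equal cells. The boundary of $S_a$ meets $O(n)$ cells, whose total probability is uniformly small because $f$ is a density. The law of large numbers for the finitely many unions of cells proves the claim.

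Fix $\eta>0$ and $\alpha'>\alpha$. For an asymptotically valid procedure, with probability tending to one, either $C[\hat a]\le\eta$ or $G[\hat a]<\alpha'C[\hat a]$. In the second case $C[\hat a]-G[\hat a]\le\Pi(\alpha')$, where values $-\infty$ are handled by truncation. Thus $T/m\le\Pi(\alpha')+\eta+o_P(1)$. Let $\eta\downarrow0$ and $\alpha'\downarrow\alpha$. ∎

*Proof of Theorem 3.* Replace each vertical section of a region $S$ by an upper half-line of the same $f$-mass. By monotonicity of the local false discovery rate, this does not increase the null mass. Proposition 2 therefore gives $\Pi=\Pi_{\rm OR}$, and Lemma 2 gives attainment. Lemmas 3 and 4, applied to the explanation (3.3), give the ceiling. ∎

*Proof of Theorem 5(a).* Attainment is Lemma 2. To bound all procedures, we modify the least favorable null so that its local false discovery rate is monotone in $w$.

*Step 1: convexification.* Extend $G$ to $w=b$ by continuity. Properties (A.1) and (A.2) hold for $w\ge b$. Also, $G$ is nondecreasing in $z$, because translating a barrier to the left does not increase its capacity.

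Write $G(z,w)=\Gamma_z(Q(w))$. On $[0,Q(b)]$, the function $\Gamma_z$ vanishes at $0$ and has slopes in $[0,e(z)]$. Its greatest convex minorant $\breve\Gamma_z$ has the same properties. Thus $\breve G(z,w)=\breve\Gamma_z(Q(w))$ satisfies (A.1) and is nondecreasing in $z$.

It also satisfies (A.2). For $s>0$, the map $P(u)=Q(Q^{-1}(u)+Ls)$ has derivative $q(w+Ls)/q(w)$ at $u=Q(w)$. Log-concavity of $q$ makes $P$ convex. Hence $\breve\Gamma_{z+s}\circ P$ is convex, and
$$
\breve\Gamma_{z+s}\circ P\le\Gamma_{z+s}\circ P\le\Gamma_z .
$$
It follows that $\breve\Gamma_{z+s}\circ P\le\breve\Gamma_z$, which is (A.2) for $z'>z$. The case $z'<z$ follows from monotonicity.

Put $\psi=-\partial_w\breve G$. Then $0\le\psi\le eq$, and $\psi/q$ is nonincreasing in $w$.

*Step 2: an exact explanation of $f_m$.* Fix $M,\eta>0$. Apply (A.3) to $\breve G$ for $0<u<M$, taking the supremum over $w\ge b$ with the convention $\sup\emptyset=b$. The resulting curves are $L$-Lipschitz. Their distribution at $z$ has an atom at $b$, and density $\psi\,\mathbf 1\{\breve G<M\}$ above $b$.

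Lower each curve by an independent amount uniform on $(\eta,2\eta)$, and multiply the total mass by
$$
\vartheta=\inf\{q(w)/q(w+s):\ w\ge b-2\eta,\ 0\le s\le2\eta\}\le1 .
$$
By log-concavity, $\vartheta\to1$ as $\eta\to0$. The continuous part now has a density $\psi'\le eq$. The atom becomes a density of at most $\vartheta M/\eta$ on the interval $B=(b-2\eta,b-\eta)$.

In units of $\pi_m$, the null of (5.2) consists of constant curves with density $r_m$. For large $m$, (C4) gives $r_m\ge M/\eta$ on $B$. Remove constant curves with density $\vartheta M/\eta$ on $B$, and replace them by the curves just constructed. The total mass is unchanged, and the new null part is
$$
f_{0,m}=\pi_m\,\phi(z)\,(r_m+\psi'-D),\qquad 0\le D(z,w)\le(M/\eta)\mathbf 1_B(w),
$$
where $D$ does not depend on $m$. Since $\psi'\le eq$, we have $f_{0,m}\le f_m$. This is an explanation of $f_m$ with nonnull probability $\pi_m$.

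*Step 3: the bound.* By Lemma 4,
$$
\frac Tk\le\iint\big[(1+\kappa\alpha)eq-(1+\kappa)(\psi'-D)-\kappa(1-\alpha)r_m\big]_+\,\phi(z)\,dw\,dz+o_P(1).
$$
The contribution of $w<b$ tends to zero by dominated convergence. On $w>b$, we have $D=0$, and we may drop the term containing $r_m$. Letting $\eta\to0$ and then $M\to\infty$ gives $\psi'\to\psi$ in $L^1(\phi(z)\,dw\,dz)$. Consequently,
$$
\int\phi(z)\int_b^\infty\big[(1+\kappa\alpha)e(z)q(w)-(1+\kappa)\psi(z,w)\big]_+\,dw\,dz \tag{A.6}
$$
is a ceiling, for each $\kappa>0$.

Since $\psi/q$ is nonincreasing, the inner integral equals
$$
\max_{0\le u\le Q(b)}\{(1+\kappa\alpha)e(z)u-(1+\kappa)\breve\Gamma_z(u)\}.
$$
A function and its greatest convex minorant have the same convex conjugate, so $\breve\Gamma_z$ may be replaced by $\Gamma_z$. Hence (A.6) equals $\sup_a\{(1+\kappa\alpha)C[a]-(1+\kappa)G[a]\}$. Lemma 3 completes the proof. ∎

## Appendix B: Calculations for the normal models

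*Proof of Theorem 4(a).* Write the oracle region as $S_{a_*}$, and let $f_0=\pi_0\phi(z)\phi(w)$. Put
$$
s_0=\frac{\log(1/L)}{\mu},\qquad\delta=Ls_0,\qquad d_0=\int f_0(z,a_*(z))\,dz=\pi_0\phi(s_*)\cos\theta .
$$
Then $\int f(z,a_*(z))\,dz=d_0/t_*$, and $KL\log(1/L)=\delta d_0(1-\alpha)/(t_*-\alpha)$.

*Attainment.* The half-line $\{z-s_0\}\times(w-\delta,\infty)$ is a barrier for $(z,w)$. Hence
$$
G(z,w)\le\pi_0\bar\Phi(w-\delta)+\pi_1L\exp(\mu z-\mu^2/2).
$$
The last term has $\phi$-integral $\pi_1L=o(\delta)$. For $a=a_*+x\delta$, it follows that
$$
C[a]=C[a_*]-x\delta d_0/t_*+o(\delta),\qquad G[a]\le\alpha C[a_*]+(1-x)\delta d_0+o(\delta).
$$
If $x>t_*/(t_*-\alpha)$, this $a$ is feasible for small $L$. Letting $x$ decrease to that value gives
$$
\Pi(\alpha)\ge\Pi_{\rm OR}(\alpha)-\frac{1-\alpha}{t_*-\alpha}\,\delta d_0-o(\delta).
$$
Now apply Lemma 2.

*Ceiling.* For $0\le d\le\lambda/2$, the mean value theorem gives $\phi(w-d)-\phi(w)\le C_\lambda\,d\,\phi(w-\lambda)$ for all $w$. This holds because $(w-s)_+\phi(w-s)/\phi(w-\lambda)$ is bounded over $w\in\mathbb R$ and $0\le s\le\lambda/2$. Thus there is $c_0>0$ such that
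$$
f_0'(z,w)=\pi_0\phi(z)\phi(w-d(z))\le f(z,w)
$$
whenever $0\le d(z)\le\min\{\lambda/2,\ c_0\exp(\mu z)\}$. Take
$$
d(z)=\min\{\delta,\ L(z+s_1)_+\},\qquad s_1=s_0+\mu^{-1}\log(c_0\mu).
$$
The inequality $x_+\le\exp(\mu x)/\mu$ shows that this choice is allowed for small $L$. Since $d$ is $L$-Lipschitz, $f_0'$ is the null part of an explanation.

For each $z$, $d(z)/\delta\to1$, and this ratio is at most $1$. Hence $(f_0'-f_0)/\delta\to wf_0$ in $L^1$. Choose $\kappa=(1-t_*)/(t_*-\alpha)$. Then $(1+\kappa\alpha)f-(1+\kappa)f_0$ is positive exactly on $S_{a_*}$ and vanishes only on its boundary. Its integral over $S_{a_*}$ is $\Pi_{\rm OR}(\alpha)$. Therefore
$$
\int[(1+\kappa\alpha)f-(1+\kappa)f_0']_+=\Pi_{\rm OR}(\alpha)-(1+\kappa)\,\delta\int_{S_{a_*}}wf_0+o(\delta).
$$
The last integral is $d_0$, and $1+\kappa=(1-\alpha)/(t_*-\alpha)$. Lemma 4 gives the ceiling. ∎

*Proof of Theorem 4(b).* The conditional density of $W$ given $Z=z$ is
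$$
f(w\mid z)=(1-p)\phi(w)+p\,\phi(w-\lambda),\qquad\text{where } p=p(z)\text{ satisfies }p'=\mu p(1-p).
$$
By implicit differentiation and the Cauchy–Schwarz inequality, every conditional quantile curve has slope
$$
0\le\frac{\mu\{\Phi(w)-\Phi(w-\lambda)\}}{\phi(w)/p+\phi(w-\lambda)/(1-p)}
\le\frac{\mu\{\Phi(w)-\Phi(w-\lambda)\}}{\{\phi(w)^{1/2}+\phi(w-\lambda)^{1/2}\}^2}.
$$
With $x=w-\lambda/2$, the right side equals
$$
\frac{\mu\int_{-\lambda/2}^{\lambda/2}\cosh(xs)\phi(s)\,ds}{2\phi(\lambda/2)\{1+\cosh(\lambda x/2)\}} .
$$
On $[0,\lambda/2]$, the function $\cosh(xs)$ is nondecreasing and convex in $s$, while $\phi$ is decreasing. Its $\phi$-weighted average is thus at most its uniform average, which is at most $\{1+\cosh(\lambda x/2)\}/2$. All slopes therefore lie in $[0,L_*]$.

It follows that $\pi_0\phi(z)f(w\mid z)$ is the null part of an explanation when $L\ge L_*$. Its local false discovery rate depends on $z$ alone. Apply Lemmas 3 and 4. ∎

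*Proof of Theorem 5(b).* We first show that
$$
G(z,w)=e(z)J(w),\qquad J(w)=\min\big[\bar\Phi(w),\ \ell\phi(b)\exp\{-(w-b)/\ell\}\big]. \tag{B.1}
$$
Translating barriers gives $G(z-s,w)=\exp(-\mu s)G(z,w)$. For $b'>b$, (A.1) and (A.2) yield
$$
G(z,b')\le\exp(-\mu s)G(z,b')+e(z)\int_{b'}^{b'+Ls}\phi .
$$
Letting $s\downarrow0$ gives $G(z,b')\le\ell e(z)\phi(b')$. For $w>b'$, (A.2) gives $G(z,w)\le\exp\{-(w-b')/\ell\}G(z,b')$. Let $b'\downarrow b$ and use $G\le C$ to obtain $G\le eJ$.

For the reverse inequality, we check that $eJ$ satisfies (A.1) and (A.2).

If $\phi(w)<\phi(b)\exp\{-(w-b)/\ell\}$, log-concavity gives the same inequality at all larger arguments, so $J=\bar\Phi$ on $[w,\infty)$. Hence $0\le-J'\le\phi$ almost everywhere, which gives (A.1).

Let $y$ be the unique solution of $\bar\Phi(y)=\ell\phi(y)$. The function $\bar\Phi(w)\exp\{(w-b)/\ell\}$ increases up to $y$ and then decreases. If $b<y$, it exceeds $\ell\phi(b)$ on $[b,y]$. In either case $J(w)\exp(w/\ell)$ is nonincreasing on $[b,\infty)$, which gives (A.2).

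The curves (A.3) built from $eJ$, with $\sup\emptyset=b$, therefore belong to $\mathcal H_L$ and have density at most $c$ above $b$. Those passing above $(z,w)$ have mass $e(z)J(w)$, and every barrier intercepts them. This proves (B.1).

It follows that $(C[a],G[a])$ is an average of points on the curve $w\mapsto(\bar\Phi(w),J(w))$. The ratio $\varrho$ decreases up to $y$ and then increases. If $y\le b$, then $\varrho\ge1$ on $[b,\infty)$ and $J=\bar\Phi$, so $\Pi\equiv0$.

If $y>b$, then $\alpha_0=\varrho(y)<1$. On $[b,y]$, the curve has slope
$$
\phi(b)\exp\{-(w-b)/\ell\}/\phi(w).
$$
Mills' inequality gives $y<1/\ell$, so this slope decreases in $w$, from $1$ to $\varrho(y)$. The lower boundary of the convex hull of the curve thus consists of the segment from the origin to $(\bar\Phi(y),J(y))$, followed by this arc. Along that boundary, both $C[a]-G[a]$ and $G[a]/C[a]$ are nondecreasing in $C[a]$, and the ratio is strictly increasing on the arc.

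For $\alpha<\alpha_0$, no point is feasible. For $\alpha>\alpha_0$, the supremum in (3.2) is approached by constant thresholds decreasing to $w_\alpha$. In both cases $\Pi(\alpha+)=\Pi(\alpha)$, and part (a) identifies this value as the minimax power. ∎

*Proof of Theorem 5(c).* For $w>b$, use the barrier (A.4) with $\rho=0$ and $\eta s<w-b$. Its capacity is at most
$$
e(z-s)+e(z+t)\,\bar\Phi(w+\eta t).
$$
Choose $s$ large, then $\eta$ small, and then $t$ large. This shows that $G(z,w)=0$. Hence $\Pi(\alpha)=\bar\Phi(b)$, and Lemma 2 applies. ∎
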